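\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\R{\mathbb R}
\def\cF{\mathcal F}
\def\rank{{\rm rank}}
\def\mmse{{\rm mmse}}
\def\ind{\mathbf 1}

\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Matrix completion under arbitrary unknown sampling: sharp constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of an $m_1\times m_2$ matrix of rank $r$, with entries bounded by $a$, from noisy entries revealed independently with unknown and unequal probabilities. The known bounds for singular value thresholding contain an unspecified constant and deteriorate as the sampling departs from uniformity. We construct an estimator whose sampling-weighted squared error is, with high probability, at most $\{(1+o(1))\sigma^2+a^2\,{\rm polylog}(m_1+m_2)\}\,r(m_1+m_2)$ for \emph{every} sampling distribution, where $\sigma^2$ is the noise variance. Under a mild lower bound on the probabilities, the expression in braces improves to $(1+o(1))\max(a,\sigma)^2$. Neither incoherence nor signal strength is assumed. A lower bound, valid for each sampling distribution separately, shows that the leading constant $1$ is optimal. The estimator is not computationally efficient.
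\end{abstract}

\section{Introduction}
In matrix completion one sees noisy versions of some entries of a large low-rank matrix and has to estimate all of them. When the entries are sampled almost uniformly, nuclear-norm methods attain the minimax rate up to a logarithm \cite{KLT,NW,Klopp14}.

Klopp \cite{Klopp} removed this logarithm for a variant of \texttt{softImpute}. In her model the entry $(i,j)$ of a matrix $M_0$ of rank $r$, with $\|M_0\|_\infty\le a$, is observed with probability $\pi_{ij}\ge p>0$. The noise has variance $\sigma^2$ and is bounded by $b$, and the error is measured by $\|A\|^2_{L_2(\Pi)}=\sum\pi_{ij}A_{ij}^2$. Put $d=m_1+m_2$ and $m=\min(m_1,m_2)$, and let $L$ bound the row and column sums of $(\pi_{ij})$. Her main bound \cite[Theorem 5]{Klopp} is that, with probability at least $1-8/d$,
\begin{equation}\label{klopp}
\|\hat M-M_0\|^2_{L_2(\Pi)}\le C\,p^{-1}r\left\{(a\vee\sigma)^2L+a^2\log m+b^2\log d\right\}.
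\end{equation}

The ratio $L/p$ is at least $d/2$. It is of order $d$ only when the sampling is nearly uniform, and it is infinite as soon as one entry cannot be observed. The constant $C$ is not identified. Thus \eqref{klopp} leaves open how much accuracy is really lost because the probabilities are unequal and unknown. We show that, when the noise is not small compared with the entries, nothing is lost, even in the leading constant.

\subsection{Contributions and Related Work}
Suppose for this summary that $b=O(\sigma)$ and $d\to\infty$. We construct an estimator which uses neither $(\pi_{ij})$ nor $r$. For every sampling distribution it satisfies, with probability at least $1-e^{-\sqrt d}$,
\begin{equation}\label{intro1}
\|\hat M-M_0\|^2_{L_2(\Pi)}\le\left\{(1+o(1))\,\sigma^2+Ca^2\log^{11}d\right\}r\,(m_1+m_2).
\end{equation}
Zero probabilities and deterministic patterns are allowed. If $\pi_{ij}\ge p$ with $pd\gg r\log^{10}d$, then, whatever the value of $L$, we obtain
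\begin{equation}\label{intro2}
\|\hat M-M_0\|^2_{L_2(\Pi)}\le(1+o(1))\,(a\vee\sigma)^2\,r\,(m_1+m_2).
\end{equation}
Conversely, under Gaussian noise the minimax risk is at least $(1-o(1))\sigma^2r(m_1+m_2)$ for each sampling distribution that puts enough observations in most rows and columns. We therefore get the exact asymptotic minimax risk, and it does not depend on the sampling distribution. This holds for all such distributions if $a\ll\sigma/\log^5d$, and in the setting of \eqref{intro2} if $a\le\sigma$. In the latter setting, a weak incoherence condition extends it to every bounded ratio $a/\sigma$.

Liu and Weng \cite{LW} recently obtained logarithm-free bounds for sampling with replacement, with constants that depend on the non-uniformity of the sampling. The weighted trace norm handles arbitrary distributions, but its guarantee is a slower, square-root rate \cite{FSSS}. The closest result on constants is due to Chen, Fan, Ma and Yan \cite{CFMY}. Their tractable estimator attains the oracle error, constant included, under uniform sampling, for incoherent and well-conditioned matrices whose singular values lie far above the noise level. Exact constants are also known for singular value shrinkage of a fully observed matrix \cite{DG,GD}. Exact Bayes risks are known for product priors with a known noise profile \cite{Miolane,BR,GKKZ}. We know of no earlier determination of the minimax constant for general sampling distributions.

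Our results are statistical: unlike the algorithm of \cite{Klopp}, the estimator is defined by an optimization problem of exponential size. The powers of $\log d$ are large and we have not optimized them. If the sampling is nearly uniform, $a$ is of order $\sigma$ and $pd\le r\log^{10}d$, the bound \eqref{klopp} can be smaller than ours.

The proofs borrow several ideas. The reduction to leave-one-out prediction goes back to \cite{HLW}, and we predict at high-leverage points as in \cite{Vovk,AW,FW}. We use the cavity method \cite{MPV}, a form of the pinning lemma \cite{Montanari,RT}, outlier removal \cite{DV}, the chain rule for information as in \cite{YB}, and reverse hypercontractivity in the spirit of \cite{MOS}. The main new step is Proposition \ref{core}. For an arbitrary prior and pattern, it bounds the Bayes risk of the bilinear problem by the variances of $d$ linear regressions with $r$ coefficients each, including when the signal is too weak for linearization.

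\subsection{Organisation of the paper}
Section \ref{prelim} fixes the model and the notation. Section \ref{upper} defines the estimator and states the upper bounds. Section \ref{lower} gives the lower bound and the exact minimax risk. The proofs are in the Appendix.

\section{Preliminaries}\label{prelim}
\subsection{Model and sampling scheme}
Let $X_{ij}=m_{ij}+\xi_{ij}$, where $M_0=(m_{ij})\in\R^{m_1\times m_2}$ satisfies $\|M_0\|_\infty\le a$.
\begin{Assumption}\label{noise}
The $\xi_{ij}$ are independent and centered. For some $\sigma\le b$ we have $\bE\xi_{ij}^2\le\sigma^2$ and $\bE e^{t\xi_{ij}}\le e^{t^2b^2/2}$ for all $t\in\R$.
\end{Assumption}
This covers the bounded noise of \cite{Klopp}, and Gaussian noise with $b=\sigma$. The positive numbers $a,b,\sigma$ are known. Let $\eta_{ij}$ be independent Bernoulli variables, independent of the noise, with arbitrary unknown parameters $\pi_{ij}\in[0,1]$. We observe $\Omega=\{(i,j):\eta_{ij}=1\}$ and the values $X_{ij}$ on $\Omega$. We put $p=\min\pi_{ij}$, which may be zero.

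\subsection{Notation}
\begin{itemize}
\item $d=m_1+m_2$, $m=m_1\wedge m_2$ and $r=\rank(M_0)\vee1$. The letters $C,c$ denote positive absolute constants which may change from line to line.
\item $\|A\|_2$ is the Frobenius norm and $\|A\|_\infty=\max|A_{ij}|$. For vectors, $|x|$ is the Euclidean norm and $|x|_B^2=x^TBx$. The semidefinite order is $\preceq$.
\item $\gamma(M_0)$ is the largest diagonal entry of the orthogonal projectors onto the row space and the column space of $M_0$.
\item Rows and columns form a set $V$ of $d$ vertices. A position $e=(i,j)$ is an edge, and a set $G$ of positions is a bipartite graph, with adjacency $i\sim j$. When $i,j$ denote vertices, the order of the indices in $X_{ij}$, $\pi_{ij}$, etc.\ is immaterial. We put $X_G=(X_e)_{e\in G}$.
\item $n_i=\sum_j\pi_{ij}$ is the expected number of observations at the vertex $i$.
\item $\mmse(U\mid W)=\bE(U-\bE[U\mid W])^2$.
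\end{itemize}

\section{The Leave-One-Out Estimator}\label{upper}
We fix an accuracy parameter $\varepsilon$ and define $K$ by
\[
d^{-1/25}\le\varepsilon\le\varepsilon_0,\qquad K=\varepsilon^{-25}\log^{10}d .
\]
Here $\varepsilon_0$ is a small absolute constant, so $d$ is large. We divide the data by $a\vee b$ and multiply the output back. Hence, except in Theorem \ref{main}, the remarks following it and the lower bounds, we take $a\vee b=1$.

\subsection{Algorithm}
Let $\theta$ consist of $M_0$ and the laws of the noise variables, and let $\Theta$ be the set of all $\theta$ allowed by the model. Let $\bar X_e$ be $X_e$ clipped to $[-d,d]$ and rounded to the nearest multiple of $d^{-3}$.

For a graph $G$, let $p(G)$ be the largest $q\in[0,1]$ such that
\begin{equation}\label{pG}
q\sum_{(i,j)}(u_i\cdot v_j)^2\le C_0\sum_{(i,j)\in G}(u_i\cdot v_j)^2+C_0\,d\log^3d
\end{equation}
for all vectors $u_i,v_j$ in the unit ball of a Euclidean space. Define the target risk $R(M_0,q)=(\nu+C_1\varepsilon)\,rd$, where
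\begin{equation}\label{cases}
\nu=\begin{cases}
\sigma^2+C_1Ka^2&\text{if }q<Kr/d\quad\text{(Case 1)},\\
(a\vee\sigma)^2&\text{if }Kr/d\le q<K\gamma(M_0)\quad\text{(Case 2)},\\
\sigma^2&\text{if }q\ge K\max(r/d,\gamma(M_0))\quad\text{(Case 3)}.
\end{cases}
\end{equation}
The absolute constants $C_0,C_1\ge1$ are fixed in the proofs. Note that $R$ is nonincreasing in $q$.

\medskip\hrule\smallskip
\noindent Algorithm 1
\smallskip\hrule
\begin{enumerate}
\item For each graph $G$, choose functions $(f^G_e)_{e\in G}$ with values in $[-1,1]$ that minimize
\[
\sup_{\theta\in\Theta}\Big\{\sum_{e\in G}\bE_\theta\big(f_e(\bar X_{G\setminus e})-m_e\big)^2-R(M_0,2p(G))\Big\}.
\]
\item For each position $e$, output $\tilde M_e=f_e^{\Omega\cup\{e\}}(\bar X_{\Omega\setminus e})$.
\end{enumerate}
\hrule\medskip

Step 1 minimizes a lower semicontinuous convex function over a finite-dimensional cube, so a minimizer exists. Algorithm 1 is enough for bounds in expectation. To get bounds with high probability, we run it on perturbed copies of the data and cross-validate. Put $k=\lceil1/\varepsilon\rceil$, $\delta=k^{-2}$ and $t=\varepsilon^3d$. Let $\mathcal Z$ consist of the possible values of $\bar X_e$, a symbol $*$ (unobserved) and a symbol $\circ$ (withheld). On $\mathcal Z$ define
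\[
Q(z,z')=(1-\delta)\ind_{\{z'=z\}}+\delta\ind_{\{z'=\circ\}}+d^{-7}.
\]

\hrule\smallskip
\noindent Algorithm 2
\smallskip\hrule
\begin{enumerate}
\item Assign the $m_1m_2$ positions independently and uniformly to $k$ blocks.
\item For each block $I$:
\begin{enumerate}
\item Set $Z_e=\circ$ on $I$, $Z_e=\bar X_e$ on $\Omega\setminus I$, and $Z_e=*$ elsewhere.
\item Draw $\lceil e^{2t}\rceil$ independent arrays from the law proportional to $\prod_eQ(Z_e,\cdot)$. Run Algorithm 1 on each, reading $\circ$ as $*$. Call the outputs candidates.
\item Split $I$ into two halves by fair coins. On each half, let $\hat M$ equal the candidate with the least residual sum of squares on the observed entries of the other half.
\end{enumerate}
\item Output $\hat M$.
\end{enumerate}
\hrule

\subsection{Upper bound on the estimation error}
Everything rests on the following result for a fixed pattern, proved in Appendix \ref{pf_general}.
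\begin{Theorem}\label{general}
For every graph $G$ and every $\theta\in\Theta$,
\[
\sum_{e\in G}\bE_\theta\big(f^G_e(\bar X_{G\setminus e})-m_e\big)^2\le R(M_0,2p(G)).
\]
\end{Theorem}
The next lemma, proved in Appendix \ref{pf_graph}, is needed only for Cases 2 and 3. It is a form of the optimistic rate for the max-norm \cite{SST,FS}.
\begin{lemma}\label{graph}
If $C_0$ is large enough, then $p(\Omega)\ge p$ with probability at least $1-d^{-2}$.
\end{lemma}
The entry $\tilde M_e$ does not depend on what is recorded at $e$, so it is independent of $\eta_e$. Also $\|\tilde M-M_0\|_2^2\le d^2$. Theorem \ref{general} and Lemma \ref{graph} therefore give
\begin{equation}\label{expect}
\bE\|\tilde M-M_0\|^2_{L_2(\Pi)}=\bE\sum_{e\in\Omega}\big(f_e^\Omega(\bar X_{\Omega\setminus e})-m_e\big)^2\le R(M_0,2p)+1.
\end{equation}
In Appendix \ref{pf_main} we deduce our main result.

\begin{Theorem}\label{main}
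Let Assumption \ref{noise} hold and $\|M_0\|_\infty\le a$. With probability at least $1-e^{-\sqrt d}$,
\[
\|\hat M-M_0\|^2_{L_2(\Pi)}\le\left\{\nu+C\varepsilon\,(a\vee b)^2\right\}r\,(m_1+m_2),
\]
where one can take
\begin{itemize}
\item[(i)] $\nu=\sigma^2+CKa^2$, for every sampling distribution;
\item[(ii)] $\nu=(a\vee\sigma)^2$, if $p\ge Kr/d$;
\item[(iii)] $\nu=\sigma^2$, if $p\ge Kr/d$ and $p\ge K\gamma(M_0)$.
\end{itemize}
\end{Theorem}
The choice $\varepsilon=(\log d)^{-1/25}$ gives \eqref{intro1}. Letting $\varepsilon\to0$ slowly enough gives \eqref{intro2}.

\begin{remark}
Since $\|A\|^2_{L_2(\Pi)}\ge p\|A\|_2^2$, part (ii) implies
\[
\frac{\|\hat M-M_0\|_2^2}{m_1m_2}\le\left\{(a\vee\sigma)^2+C\varepsilon(a\vee b)^2\right\}\frac rp\left(\frac1{m_1}+\frac1{m_2}\right).
\]
The corresponding bound in \cite{Klopp} carries the additional factor $CL/(pd)$.
\end{remark}

\begin{remark}
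Some dependence on $a$ is necessary in (i) and (ii), as a construction from \cite{Chatterjee} shows. Let $\pi_{ij}=p\le1/2$ and $r/p\le m_1\le m_2$. Take $r$ rows of independent signs $\pm a$, repeat each $\lfloor1/p\rfloor$ times, and set the other rows to zero. Each sign is never observed with probability at least $1/4$. So every estimator has Bayes risk at least $a^2rm_2/8$, even without noise. We do not determine the best constant for $a>\sigma$ outside case (iii).
\end{remark}

\section{Minimax Lower bounds}\label{lower}
In this section the noise is i.i.d.\ $\mathcal N(0,\sigma^2)$ and $1\le r\le m$ is given. Put
\[
\mathcal A(r,a,\gamma)=\{M:\ \rank(M)\le r,\ \|M\|_\infty\le a,\ \gamma(M)\le\gamma\}.
\]
For $\gamma\ge1$ the last constraint is void and we get the class of \cite{Klopp}. Let
\[
\mathcal R(\Pi,r,a,\gamma)=\inf_{\hat M}\ \sup_{M_0\in\mathcal A(r,a,\gamma)}\bE\|\hat M-M_0\|^2_{L_2(\Pi)},
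\]
where the estimators are allowed to depend on $\Pi=(\pi_{ij})$.

\begin{Theorem}\label{thm_lower}
There is an absolute constant $C_2$ such that the following holds with $n_0=C_2\,r\,(1+\sigma^2/a^2)\log^2d$. For every $\Pi$ and every $\gamma\ge C_2r\log(d)/m$,
\[
\mathcal R(\Pi,r,a,\gamma)\ge\sigma^2r\sum_{i\in V}\frac{n_i}{n_i+n_0}-\frac{C\sigma^2}{d^{3}}.
\]
\end{Theorem}
Combining this with Theorem \ref{main}, for $b=\sigma$ and $\varepsilon\to0$ slowly, we get the exact risk.

\begin{Corollary}\label{exact}
Let $d\to\infty$, with all parameters allowed to depend on $d$. Suppose that $n_i/n_0\to\infty$ uniformly over all but $o(d)$ vertices. Then
\[
\mathcal R(\Pi,r,a,\gamma)=(1+o(1))\,\sigma^2\,r\,(m_1+m_2)
\]
in each of the following situations:
\begin{itemize}
\item[(i)] $\gamma=1$ and $a=o(\sigma/\log^5d)$;
\item[(ii)] $\gamma=1$, $a\le\sigma$ and $r\log^{10}d=o(pd)$;
\item[(iii)] $a=O(\sigma)$ and $C_2r\log(d)/m\le\gamma=o(p/\log^{10}d)$.
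\end{itemize}
This value is attained without knowledge of $\Pi$.
\end{Corollary}
For example, with $a=\sigma/\log^6d$, part (i) applies to every deterministic pattern having at least $r\log^{15}d$ entries in each row and column. No expansion or connectivity is needed.

\appendix
\section{Proof of Theorem \ref{general}}\label{pf_general}
We first give the statistician a short message about $\theta$, then show that the message is of little value. Fix $G$. Cases 1--3 refer to \eqref{cases} with $q=2p(G)$. Put
\[
\alpha=\varepsilon^2/\log d,\qquad h=\varepsilon^4\alpha^7,\qquad\text{so that}\quad K=\varepsilon^{-5}\alpha^{-10}.
\]
Here and in Appendix \ref{pf_core} we write $X_e$ for $\bar X_e$, and we put $\mu_e=\bE_\theta X_e$ and $\xi_e=X_e-\mu_e$.

\medskip
1. \emph{Factorization.} There are $z^0_i\in\R^r$, $i\in V$, with $m_{ij}=z_i^0\cdot z_j^0$ and $|z_i^0|^2\le a\sqrt r$ (see \cite{LMSS}). For $M_0=0$ take $z_i^0=0$. Otherwise start from a rank factorization $m_{ij}=u_i\cdot v_j$. By John's theorem we may choose the basis so that $|x|/\sqrt r\le\max_j|x\cdot v_j|\le|x|$ for all $x$. Then $|v_j|\le1$ and $|u_i|\le a\sqrt r$, and it remains to balance the scales.

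Let $z_i$ be $z_i^0$ with its coordinates rounded towards zero to multiples of $d^{-5}$. By Assumption \ref{noise},
\begin{equation}\label{basic}
\begin{gathered}
|z_i|^2\le a\sqrt r,\qquad|\mu_{ij}-m_{ij}|+|\mu_{ij}-z_i\cdot z_j|\le Cd^{-3},\\
\bE_\theta\xi_e^2\le\sigma^2+Cd^{-3},\qquad\bE_\theta\xi_e^4\le C.
\end{gathered}
\end{equation}

2. \emph{Passing to a prior.} The risk is convex and continuous in $(f_e)$, which ranges over a compact convex set. By the minimax theorem on finite subsets of $\Theta$, followed by compactness, it suffices to bound the Bayes risk by $\bE R(M_0,2p(G))$ for each finitely supported prior on $\Theta$. Fix such a prior. By \eqref{basic}, its Bayes risk is at most $\mathcal L+C$, where
\[
\mathcal L=\sum_{e\in G}\mmse(\mu_e\mid X_{G\setminus e}).
\]

3. \emph{Two auxiliary results.} We attach one positive definite $r\times r$ matrix to the rows and one to the columns. For a vertex $i$, we write $B_i$ for the matrix of its own side and $B_i'$ for that of the other side. The following lemma is proved in Appendix \ref{pf_outliers}.

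\begin{lemma}\label{outliers}
Let $\lambda=4a\sqrt r/(\alpha h)$ in Case 1 and $\lambda=d^{-4}$ otherwise. To each $\theta$ one can associate two such matrices and sets $H_0,J$, with $H_0\cup J=V$ and $|H_0|\le C\alpha d$, such that
\[
|z_j|^2_{B_j^{-1}}\le h\quad(j\in J),\qquad
\Sigma_i:=\lambda I+\sum_{j\in J,\,j\sim i}z_jz_j^T\succeq\frac4\alpha B_i'\quad(i\notin H_0).
\]
In Cases 1 and 3, $J=V$. Given $r$ and the case, the pair of matrices takes at most $d^{C\alpha rd}$ values.
\end{lemma}

The next statement is proved in Appendix \ref{pf_core}.

\begin{proposition}\label{core}
Fix a graph $G$, a set $H\subset V$, a number $\lambda>0$ and the two matrices. Consider a finitely supported prior under which $r$ and $(z_l)_{l\in H}$ are constant, and put $\Gamma_i=\lambda I+\sum_{l\in H,\,l\sim i}z_lz_l^T$. Suppose that almost surely, for all $i\notin H$,
\begin{equation}\label{hyp}
\sum_{l\notin H,\,l\sim i}z_lz_l^T\preceq\frac4\alpha\Gamma_i,\qquad B_i'\preceq\Gamma_i,\qquad|z_i|^2_{B_i^{-1}}\le h.
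\end{equation}
Let $\bar h\in[0,1]$ bound $|z_l|^2_{\Gamma_i^{-1}}$ for all adjacent $l\in H$, $i\notin H$. Let $O$ contain each vertex outside $H$ independently with probability $1-\alpha$. Then
\[
\sum_{e\in G}\mmse\big(\mu_e\mid X_{G\setminus e},O,(z_l)_{l\notin O}\big)\le(\nu'+C\varepsilon\tau^2)\,rd,
\]
where $\nu'=\sigma^2+(a^2-\sigma^2)_+\bar h$ and $\tau^2=1+\lambda a/(\varepsilon^2\alpha^2\sqrt r)$.
\end{proposition}
The choice $\bar h=1$ is always allowed, because $z_lz_l^T\preceq\Gamma_i$.

\medskip
4. \emph{The message and its value.} Let $V_1,V_2\subset V$ contain each vertex with probability $\alpha$, and let $T\subset G$ contain each edge with probability $\varepsilon$. All these choices are independent of each other and of $(\theta,X)$. Put $H=H_0\cup V_1$, $O=V\setminus(H\cup V_2)$ and $G'=G\setminus T$.

Let $W_1$ record the case, $r$, $H_0$, the two matrices and $(z_l)_{l\in H}$. Let $W$ record $(z_l)_{l\in V_2}$ in addition. Given $V_1,V_2$, the message $W$ is a function of $\theta$, and it does not depend on $T$. Each $z_l$ takes at most $d^{Cr}$ values, so the entropy of $W$ satisfies
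\[
{\rm Ent}(W\mid V_1,V_2)\le C\alpha d\log d\;\bE r=C\varepsilon^2d\,\bE r .
\]

If two laws $P_1,P_2$ on a finite subset of $\R$ have second moments at most $C$, then the Cauchy--Schwarz inequality gives
\[
\Big(\sum_xx\,(P_1(x)-P_2(x))\Big)^2\le C\sum_x\big(\sqrt{P_1(x)}-\sqrt{P_2(x)}\big)^2\le C\,{\rm KL}(P_1,P_2).
\]
Condition on $V_1,V_2,T$ and order $T$. For $e\in T$, let $D_e$ consist of $X_{G'}$ and the observations on the edges of $T$ that precede $e$. The variables $\mu_e$ and $X_e$ have the same conditional mean given $D_e$, and also given $(D_e,W)$. Apply the last display to the two conditional laws of $X_e$. Pythagoras' theorem gives
\[
\mmse(\mu_e\mid X_{G\setminus e})\le\mmse(\mu_e\mid D_e)\le\mmse(\mu_e\mid X_{G'},W)+C\,{\rm I}(X_e;W\mid D_e).
\]
By the chain rule, these mutual informations sum over $e\in T$ to at most the entropy of $W$. Now average over $V_1,V_2,T$ and divide by $\varepsilon$. The event $e\in T$ is independent of $G'\setminus e$, so
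\begin{equation}\label{remove}
\mathcal L\le\frac1{1-\varepsilon}\,\bE\sum_{e\in G'}\mmse(\mu_e\mid X_{G'\setminus e},W)+C\varepsilon d\,\bE r .
\end{equation}

5. \emph{Conclusion.} Define $\Gamma_i$ from $G'$ and $H$. Fix $\theta$ and $i\notin H_0$. Then
\[
\Gamma_i\succeq\lambda I+\sum_{j\in J,\ (i,j)\in G}\chi_jz_jz_j^T,
\]
with independent Bernoulli variables $\chi_j$ of mean $\alpha(1-\varepsilon)$. We use the matrix Chernoff inequality \cite{Tropp}: a sum of independent positive semidefinite $r\times r$ matrices of norm at most $u$, with mean $\succeq vI$, is $\succeq vI/2$ with probability at least $1-re^{-v/(8u)}$. Conjugate by $\Sigma_i^{-1/2}$ and split $\lambda I$ into small deterministic summands. We can then take $u=\alpha h/4$ and $v=\alpha/2$. Hence the event $\mathcal E$ that $\Gamma_i\succeq\alpha\Sigma_i/4$ for all $i\notin H_0$ has probability at least $1-d^2e^{-1/(4h)}\ge1-d^{-2}$.

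On $\mathcal E$, conditions \eqref{hyp} hold for $G'$. Apply Proposition \ref{core} to the law of $\theta$ given $V_1,T,W_1$ and $\mathcal E$. The resulting posterior means are bounded, so using them also outside $\mathcal E$ adds at most $C$ to \eqref{remove}.

In Cases 1 and 3 we can take $\bar h=h$, and then $\nu'\le\sigma^2+h$. In Case 2, $\nu'\le(a\vee\sigma)^2$. In Case 1 we have $\varepsilon\tau^2=\varepsilon+4Ka^2$, and otherwise $\tau^2\le2$. Since $\varepsilon d\ge1$, inequality \eqref{remove} gives $\mathcal L+C\le\bE R(M_0,2p(G))$ once $C_1$ is large enough.\qed

\section{Proof of Theorem \ref{main}}\label{pf_main}
1. For a function $f$ of an array, put $Qf(z)=\sum_{z'}f(z')\prod_eQ(z_e,z_e')$.

\begin{lemma}\label{reverse}
Let $Z$ have independent coordinates in $\mathcal Z$. Let $Z'$ be obtained by replacing each coordinate by $\circ$ independently with probability $\delta$. For $s=\delta/(28\log d)$ and every nonzero $f\ge0$,
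\[
\bE\big[(Qf(Z))^{-s}\big]\ \bE\big[f(Z')^s\big]\le1.
\]
\end{lemma}
\begin{proof}
By continuity we may take $f>0$. Suppose first that there is one coordinate, and normalize $f$ by $f(\circ)+\delta^{-1}d^{-7}\max f=1$. Then $f\le d^7$, $f(\circ)\le1$ and $Qf\ge\delta+(1-\delta)f$. The sum of the two expectations is therefore at most $\bE\psi(f(Z))$, where
\[
\psi(u)=(\delta+(1-\delta)u)^{-s}+\delta+(1-\delta)u^s.
\]
Put $g(x)=\log(\delta+(1-\delta)e^x)$. The derivative $\psi'(e^x)$ has the sign of $(1+s)g(x)-(1-s)x$. For $x\le0$ this is nonnegative, since $g(x)\ge(1-\delta)x$ and $2s\le\delta$. Next, $g$ is convex, $g(0)=0$ and $g(7\log d)\le7\log d-\delta/2$. So $g(x)\le(1-2s)x$ on $[0,7\log d]$, and the sign is nonpositive there. Hence $\psi\le\psi(1)=2$ on $(0,d^7]$, and the product of the expectations is at most $1$.

Write $\|U\|_q=(\bE U^q)^{1/q}$, so that the claim reads $\|Qf(Z)\|_{-s}\ge\|f(Z')\|_s$. For several coordinates, put $f_1(z')=\|f(z',Z_2',Z_3',\dots)\|_s$. Induction and the reverse Minkowski inequality give $\|Qf(z,Z_2,Z_3,\dots)\|_{-s}\ge Qf_1(z)$. The one-coordinate case applied to $f_1$ completes the proof.
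\end{proof}

2. \emph{One candidate is good.} Fix one of the $k$ blocks, call it $I$, and put $R=R(M_0,p)+1$ and $\Lambda(F)=\sum_{e\in I}\pi_e(F_e-m_e)^2$. The array $Z$ of Algorithm 2 has independent coordinates. In $Z'$ each position is withheld with probability $q\le(1+\varepsilon)/k$. Reading $\circ$ as $*$, we get a sample with probabilities $(1-q)\pi_e\ge p/2$. Since $\tilde M_e(Z')$ does not depend on $Z'_e$, \eqref{expect} gives
\[
\bE\sum_{e:\,Z'_e=\circ}\pi_e\big(\tilde M_e(Z')-m_e\big)^2\le\frac q{1-q}R.
\]
Let $A$ be the set of arrays for which this sum is at most $(1+\varepsilon)qR/(1-q)$. By Markov's inequality, $\bP(Z'\in A)\ge\varepsilon/2$. By Lemma \ref{reverse}, $Q\ind_A(Z)\ge e^{-t}$ except with probability $2\varepsilon^{-1}e^{-st}$.

Since $|\mathcal Z|\le3d^4$, the measure $\prod_eQ(Z_e,\cdot)$ has mass at most $2$. So one of the drawn arrays lies in $A$, except with further probability $\exp(-e^t/2)$. In each draw, the number of positions of $I$ not marked $\circ$ is binomial with mean at most $1$. It exceeds $3t$ with probability at most $e^{2-3t}$. Altogether, except with probability $C\varepsilon^{-1}e^{-st}$, some candidate $F^*$ satisfies
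\begin{equation}\label{cand}
\Lambda(F^*)\le(1+C\varepsilon)R/k+12t.
\end{equation}

3. \emph{Selection.} Condition on $I$, $Z$ and the candidates. This does not affect the law of the data in $I$. Let $I_1,I_2$ be the two halves. For a candidate $F$, put
\begin{align*}
U_1&=\sum_{e\in I_1}\eta_e\big\{(X_e-F_e)^2-(X_e-F^*_e)^2\big\},\\
U_2&=\sum_{e\in I_2}\pi_e\big\{(m_e-F_e)^2-(m_e-F_e^*)^2\big\}.
\end{align*}
Both are sums over $e\in I$ of independent terms, and both have mean $(\Lambda(F)-\Lambda(F^*))/2$. For $j\ge2$, the $j$-th absolute moment of a term is at most $C^jj!\,\pi_e(F_e-F_e^*)^2$. By Bernstein's inequality and a union bound, except with probability $Ce^{-t}$, both sums are within
\[
\varepsilon\,(\Lambda(F)+\Lambda(F^*))+Ct/\varepsilon
\]
of their mean, for all candidates $F$.

The candidate selected on $I_1$ has $U_1\le0$. This gives first $\Lambda(F)\le(1+C\varepsilon)\Lambda(F^*)+Ct/\varepsilon$ and then $U_2\le C\varepsilon\Lambda(F^*)+Ct/\varepsilon$. Exchanging the halves and adding, we get $\Lambda(\hat M)\le(1+C\varepsilon)\Lambda(F^*)+Ct/\varepsilon$. Summing over the blocks and using \eqref{cand},
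\[
\|\hat M-M_0\|^2_{L_2(\Pi)}\le(1+C\varepsilon)R+C\varepsilon d .
\]
This is the asserted bound. It fails with probability at most $C\varepsilon^{-2}e^{-st}\le e^{-\sqrt d}$, because $st\ge cd^{4/5}/\log d$.\qed

\section{Proof of Theorem \ref{thm_lower}}
We use an argument of van Trees type \cite{GL}. Put $a'=a\wedge\sigma$ and $s^2=ca'/(\sqrt r\log d)$. Let $z_i$, $i\in V$, be independent $\mathcal N(0,s^2I_r)$ vectors and let $m_{ij}=z_i\cdot z_j$.

With probability at least $1-Cd^{-10}$ we have $M_0\in\mathcal A(r,a',\gamma)$. Indeed, for small $c$, Bernstein's inequality gives $\|M_0\|_\infty\le a'$. The constraint on $\gamma(M_0)$ is void unless $m\ge C_2r\log d$. In that case, the standard Gaussian bounds give $|z_i|^2\le Cs^2r\log d$ for all $i$, and $\sum z_iz_i^T\succeq s^2mI/4$ on each side. Hence $\gamma(M_0)\le\gamma$.

On $\mathcal A(r,a',\gamma)$ we may restrict attention to estimators with $\|\hat M\|_\infty\le a'$. By the Cauchy--Schwarz inequality, the exceptional event contributes at most $C\sigma^2d^{-3}$ to their Bayes risk. It remains to bound this Bayes risk from below.

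Given $\Omega$, the gradient in $z_i$ of the joint log-density of $(z,X_\Omega)$ is
\[
\psi_i=\sigma^{-2}\sum_l\eta_{il}\xi_{il}z_l-s^{-2}z_i .
\]
Integration by parts gives $\bE[(\hat M_{ij}-m_{ij})\,z_j\cdot\psi_i]=\bE|z_j|^2=rs^2$. Direct computation gives
\begin{align*}
\bE(z_j\cdot\psi_i)^2&=\sigma^{-2}rs^4\{n_i+(r+1)\pi_{ij}\}+r,\\
\bE(z_j\cdot\psi_i)(z_i\cdot\psi_j)&=\sigma^{-2}r^2s^4\pi_{ij}+r.
\end{align*}
For large $C_2$ we have $n_0\ge2r+1+2\sigma^2/s^4$. Put $w_i=s^{-2}(n_i+n_0)^{-1}$, $T_{ij}=w_i\,z_j\cdot\psi_i+w_j\,z_i\cdot\psi_j$ and $N=\sum_in_i/(n_i+n_0)$. Using $2w_iw_j\le w_i^2+w_j^2$, we obtain
\[
\sum_e\pi_e\bE(\hat M_e-m_e)T_e=rN,\qquad
\sum_e\pi_e\bE T_e^2\le\frac{rs^4}{\sigma^2}\sum_{i\in V}n_iw_i^2(n_i+n_0)=\frac{rN}{\sigma^2}.
\]
By the Cauchy--Schwarz inequality, the Bayes risk is at least $\sigma^2rN$.\qed

\section{Proof of Proposition \ref{core}}\label{pf_core}
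Divide $X_e$, $m_e$, $a$, $\sigma$, $\lambda$ and the two matrices by $\tau$, and divide the $z_i$ by $\sqrt\tau$. This preserves \eqref{basic} and \eqref{hyp}. It therefore suffices to prove the bound $(\nu'+C\varepsilon)rd$ when
\begin{equation}\label{ridge}
\lambda|z_i|^2\le\varepsilon^2\alpha^2r.
\end{equation}
By \eqref{hyp}, $|z_j|^2_{\Gamma_i^{-1}}\le h$ for adjacent $i,j\notin H$. By Jensen's inequality, this bound and \eqref{hyp} remain true when the $z_l$ are replaced by their conditional expectations given a common $\sigma$-field. We use these facts throughout.

\medskip
1. \emph{Pinning.} Let $s$ be uniform on $[0,\alpha]$ and let $U_i$ be uniform on $[0,1]$, all independent of each other and of $(\theta,X)$. A vertex $i\notin H$ is \emph{pinned} if $U_i\le s$, \emph{hidden} if $s<U_i\le\alpha$, and \emph{ordinary} if $U_i>\alpha$. Vertices of $H$ are always pinned. We take $O$ to be the set of ordinary vertices.

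Let $\cF$ be generated by $s$, $U$, the vectors $z_i$ of the pinned vertices, and the $X_e$ on edges with no hidden endpoint. Define $\cF^{i+}$ and $\cF^{i-}$ in the same way, treating $i$ as pinned and as hidden respectively. Then $\cF^{i-}\subset\cF\subset\cF^{i+}$. Write $f^{i\pm}=\bE[f\mid\cF^{i\pm}]$, and similarly with two superscripts.

\begin{lemma}\label{pin}
Prescribe the statuses of the vertices in a set $F\subset V\setminus H$. Let $f$ be a vector function of $\theta$, and let $\check f$ be a function of $(\theta,X)$ which is $\cF$-measurable whatever the other statuses are. Then
\[
\sum_{k\notin H\cup F}\bE|f^{k+}-f^{k-}|^2\le\alpha^{-1}\bE|f-\check f|^2.
\]
\end{lemma}
\begin{proof}
Given $s$, the free statuses are independent, with probabilities $s$, $\alpha-s$ and $1-\alpha$. Let $\varphi(s)=\bE\big[|f-\bE[f\mid\cF]|^2\,\big|\,s\big]$, which is a polynomial in $s$. The product rule and Pythagoras' theorem give $-\varphi'(s)=\sum_k\bE\big[|f^{k+}-f^{k-}|^2\,\big|\,s\big]$. Integrate over $[0,\alpha]$ and use $\varphi(0)\le\bE|f-\check f|^2$.
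\end{proof}

For $i\notin H$, let $\check z_i=\Gamma_i^{-1}\sum_{l\in H,\,l\sim i}X_{il}z_l$. Then
\[
\Gamma_i(\check z_i-z_i)=\sum_{l\in H,\,l\sim i}(\xi_{il}+\mu_{il}-z_i\cdot z_l)z_l-\lambda z_i,
\]
so \eqref{basic} and \eqref{ridge} give
\begin{equation}\label{crude}
\bE|\check z_i-z_i|^2_{\Gamma_i}\le Cr.
\end{equation}
The event $i\in O$ is independent of $s$ and of the other statuses. Apply Lemma \ref{pin} with $i$ ordinary, comparing $z_i$ first with $\check z_i$ and then with $0$. With sums over $j\notin H\cup\{i\}$, we get
\begin{equation}\label{stab}
\sum_j\bE\,\ind_{i\in O}|z_i^{j+}-z_i^{j-}|^2_{\Gamma_i}\le\frac{Cr}\alpha,\qquad
\sum_j\bE\,\ind_{i\in O}|z_i^{j+}-z_i^{j-}|^2_{B_i^{-1}}\le\frac h\alpha .
\end{equation}

2. \emph{One regression for each vertex.} Fix $i\notin H$ and let $k,l$ range over its neighbours that are not hidden. Define
\[
w_l=z_l^{i-},\quad S_i=\lambda I+\sum_lw_lw_l^T,\quad P^i_{kl}=w_k^TS_i^{-1}w_l,\quad\tilde z_i=S_i^{-1}\sum_lX_{il}w_l .
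\]
For pinned $l$ we have $w_l=z_l$, so $S_i\succeq\Gamma_i$. Also $0\preceq P^i\preceq I$, ${\rm tr}\,P^i\le r$, and $P^i_{ll}\le h$ for $l\in O$. Write $\tilde z_i=z_i+g_i+\beta_i$, where
\[
g_i=S_i^{-1}\sum_l\xi_{il}w_l,\qquad\beta_i=S_i^{-1}\Big(\sum_l(\mu_{il}-z_i\cdot w_l)w_l-\lambda z_i\Big).
\]
Let $\mathcal G_i$ be generated by $\theta$, $s$, $U$ and the observations on edges not containing $i$. The $w_l$ are $\mathcal G_i$-measurable. Given $\mathcal G_i$, the $\xi_{il}$ are independent and centered. Since $|g_i|^2_{S_i}=\sum_{k,l}P^i_{kl}\xi_{ik}\xi_{il}$, it follows that
\begin{equation}\label{g}
\bE[g_i\mid\mathcal G_i]=0,\qquad\bE|g_i|^4_{\Gamma_i}\le Cr^2.
\end{equation}

3. \emph{The bias is small.} We claim that
\begin{equation}\label{bias}
\sum_{i\notin H}\bE|\beta_i|^2_{S_i}\le C\varepsilon^2\alpha^2rd.
\end{equation}
For neighbours $l\notin H$ of $i$ put $\zeta_l=\ind_{l\in O}\,z_i\cdot(z_l-z_l^{i+})$, and put $\zeta_l=0$ for $l\in H$. Then
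\[
\mu_{il}-z_i\cdot w_l=(\mu_{il}-z_i\cdot z_l)+\ind_{l\in O}\,z_i\cdot(z_l^{i+}-z_l^{i-})+\zeta_l
\]
for $l$ not hidden. Since $P^i\preceq I$,
\[
|\beta_i|^2_{S_i}\le4\Big(\lambda|z_i|^2+Cd^{-5}+h\sum_{l\in O,\,l\sim i}|z_l^{i+}-z_l^{i-}|^2_{\Gamma_l}+\zeta^TP^i\zeta\Big).
\]
By \eqref{ridge} and \eqref{stab}, the first three terms contribute at most the right side of \eqref{bias}.

For the last term, put $D_{il}=\bE(z_i\cdot(z_l-\check z_l))^2$, so that $\bE\zeta_l^2\le D_{il}$. Apply Lemma \ref{pin} with $i$ pinned, $l$ ordinary, $f=z_i\cdot z_l$ and $\check f=z_i\cdot\check z_l$. Using $\cF^{i+,k-}\subset\cF^{i+}\subset\cF^{i+,k+}$, and bounding the term $k=l$ by $D_{il}$, we get
\[
\sum_{k\notin H\cup\{i\}}\bE\big(\bE[\zeta_l\mid\cF^{i+,k+}]\big)^2\le2D_{il}/\alpha .
\]
Both $\zeta_k$ and $P^i$ are $\cF^{i+,k+}$-measurable, and $\sum_l(P^i_{kl})^2\le P^i_{kk}\le h$ for $k\in O$. By the Cauchy--Schwarz inequality,
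\[
\bE\,\zeta^TP^i\zeta=\sum_k\bE\Big[\zeta_k\sum_lP^i_{kl}\,\bE[\zeta_l\mid\cF^{i+,k+}]\Big]\le\sqrt{2h/\alpha}\sum_{l\notin H,\,l\sim i}D_{il}.
\]
Summing first over $i$, \eqref{hyp} and \eqref{crude} give $\sum_{i,l}D_{il}\le Crd/\alpha$. Since $h^{1/2}\alpha^{-3/2}=\varepsilon^2\alpha^2$, this proves \eqref{bias}.

\medskip
4. \emph{One neighbour has little influence on $g_i$.} For an ordinary neighbour $j$ of $i$, define $g_i^j$ as $g_i$, with $w_j$ replaced by $0$ and every other $w_l$ replaced by $z_l^{i-,j-}$, also inside $S_i$. Then $g_i^j$ is $\mathcal G_j$-measurable.

Let $Z$ be the matrix with rows $w_l^T\Gamma_i^{-1/2}$, followed by the rows of $\sqrt\lambda\,\Gamma_i^{-1/2}$. Let $Y$ be its analogue for $g_i^j$. Both $Z^TZ$ and $Y^TY$ dominate the identity. The pseudo-inverses satisfy
\[
Z^\dagger-Y^\dagger=Z^\dagger(Y-Z)Y^\dagger+(Z^TZ)^{-1}(Z-Y)^T(I-YY^\dagger),
\]
so $\|Z^\dagger-Y^\dagger\|_2\le2\|Z-Y\|_2$. Moreover $\Gamma_i^{1/2}(g_i-g_i^j)=(Z^\dagger-Y^\dagger)\xi$, where $\xi=(\xi_{il})_l$ is padded with zeros. Hence $\bE[|g_i-g_i^j|^2_{\Gamma_i}\mid\mathcal G_i]\le C\|Z-Y\|_2^2$.

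We sum over $j$. The rows that were replaced by zero contribute at most $4r/\alpha$. For the other rows, apply Lemma \ref{pin} with $i$ hidden, $f=(\Gamma_i^{-1/2}z_l)_{l\notin H,\,l\sim i}$ and $\check f=0$. Since $|f|^2\le4r/\alpha$, we obtain
\begin{equation}\label{infl}
\bE\sum_{j\in O,\,j\sim i}|g_i-g_i^j|^2_{\Gamma_i}\le Cr/\alpha^2.
\end{equation}

5. \emph{Approximate orthogonality.} For a random array $\phi$ indexed by ordered pairs $(i,j)$ of adjacent ordinary vertices, put $[\phi]=\bE\sum_{(i,j)}\phi_{ij}$. Call $\phi$ \emph{bounded} if $[\phi^2]\le Crd/\alpha$, and \emph{negligible} if $[\phi^2]\le C\varepsilon^2\alpha rd$. Write $\approx$ for equality up to $C\varepsilon rd$. If $\phi$ is bounded and $\phi'$ is negligible, then $[\phi\phi']\approx0$.

For the pair $(i,j)$ we abbreviate
\begin{align*}
u&=z_i,&\hat u&=z_i^{j-},&x&=u-\hat u,&\rho&=\tilde z_i-\hat u=x+g_i+\beta_i,\\
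v&=z_j,&\hat v&=z_j^{i-},&y&=v-\hat v,&\rho'&=\tilde z_j-\hat v=y+g_j+\beta_j.
\end{align*}
On the event $i,j\in O$, the vectors $\hat u,\hat v,\rho,\rho'$ are $\cF$-measurable. Each of the following three facts has a mirror image, obtained by exchanging $i$ and $j$.

\smallskip
(a) \emph{For $w\in\{v,\hat v,y\}$, the arrays $x\cdot w$, $g_i\cdot w$ and $\rho\cdot w$ are bounded, while $\beta_i\cdot w$ and $(g_i-g_i^j)\cdot w$ are negligible.}

Indeed, $\sum_jww^T\preceq C\alpha^{-1}\Gamma_i$ and $|w|^2_{\Gamma_i^{-1}}\le4h$. With \eqref{g}, \eqref{bias} and \eqref{infl}, this handles $g_i$, $\beta_i$ and $g_i-g_i^j$. Write $x=(z_i-\bE[z_i\mid\cF])+(\bE[z_i\mid\cF]-\hat u)$. The first part does not depend on $j$ and is controlled by \eqref{crude}. The second part is controlled by \eqref{stab}.

\smallskip
(b) \emph{Let $x^+=\bE[x\mid\cF^{j+}]=z_i^{j+}-z_i^{j-}$. For $w\in\{v,\hat v,y,\rho'\}$, the array $x^+\cdot w$ is negligible.}

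For the first three choices, \eqref{stab} gives $[(x^+\cdot w)^2]\le Chrd/\alpha$. For fixed $j$ we have $\sum_ix^+(x^+)^T\preceq C\alpha^{-1}\Gamma_j$, so $x^+\cdot\beta_j$ is negligible by \eqref{bias}. Put $T_j=\sum_i|x^+|^2_{\Gamma_j^{-1}}$. Since $\Gamma_j\succeq B_i$, \eqref{stab} gives $\bE\sum_jT_j\le dh/\alpha$. Also
\[
\sum_i(x^+\cdot g_j)^2\le|g_j|^2_{\Gamma_j}\min(C/\alpha,T_j)\le C|g_j|^2_{\Gamma_j}\sqrt{T_j/\alpha}.
\]
By \eqref{g} and the Cauchy--Schwarz inequality, $[(x^+\cdot g_j)^2]\le Crd\sqrt h/\alpha$. This proves (b).

\smallskip
(c) \emph{If $w\in\{v,\hat v,y,\rho'\}$, $\phi$ is bounded and each $\phi_{ij}$ is $\cF^{j+}$-measurable, then $[(x\cdot w)\phi]\approx0$.}

To see this, condition on $\cF^{j+}$ and use (b).

\medskip
6. \emph{Edges with two ordinary endpoints.} We predict $u\cdot v$ by $\hat u\cdot\hat v$, which does not use $X_{ij}$. Put
\[
\mathbf I=[(x\cdot\hat v)^2]=[(\hat u\cdot y)^2],\qquad\mathbf{II}=[(x\cdot y)^2].
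\]
By (c) and its mirror image,
\begin{equation}\label{cross}
[(x\cdot v)(\hat u\cdot y)]\approx0,\qquad[(x\cdot\hat v)(x\cdot y)]\approx0.
\end{equation}
We have $u\cdot v-\hat u\cdot\hat v=x\cdot v+\hat u\cdot y$ and $v=\hat v+y$. Each edge is counted twice in $[\,\cdot\,]$, so the total risk on these edges is
\begin{equation}\label{risk}
\tfrac12[(u\cdot v-\hat u\cdot\hat v)^2]\approx\mathbf I+\tfrac12\mathbf{II}.
\end{equation}
For weak signals $\mathbf{II}$ is not small. We show that the variance of the regression pays for it as well as for $\mathbf I$.

Since $g_i=\rho-x-\beta_i$, facts (a) and (c) give
\begin{equation}\label{key1}
[(g_i\cdot\hat v)^2]\approx\mathbf I+[(\rho\cdot\hat v)^2].
\end{equation}
Use symmetry and the Cauchy--Schwarz inequality, then (c) with $w=\rho'$, and then the mirror image of (c) with $w=\rho$:
\begin{equation}\label{key2}
[(\rho\cdot\hat v)^2]\ge[(\rho\cdot\hat v)(\hat u\cdot\rho')]\approx[(\rho\cdot\hat v)(u\cdot\rho')]\approx[(\rho\cdot v)(u\cdot\rho')].
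\end{equation}
Expand $\rho$ and $\rho'$ in the last expression. The terms containing $\beta_i$ or $\beta_j$ are $\approx0$. The vector $y$ is $\mathcal G_i$-measurable, and $x$ and $g_i^j$ are $\mathcal G_j$-measurable. So \eqref{g} and (a) give
\begin{gather*}
[(g_i\cdot v)(u\cdot y)]=[(x\cdot v)(u\cdot g_j)]=0,\\
[(g_i\cdot v)(u\cdot g_j)]=[((g_i-g_i^j)\cdot v)(u\cdot g_j)]\approx0.
\end{gather*}
The remaining term is $[(x\cdot v)(u\cdot y)]$, which is $\approx\mathbf{II}$ by \eqref{cross}. Combining this with \eqref{key1} and \eqref{key2},
\[
\mathbf I+\mathbf{II}\le[(g_i\cdot\hat v)^2]+C\varepsilon rd.
\]
Finally, $g_i\cdot\hat v=\sum_lP^i_{jl}\xi_{il}$ has variance at most $\sigma^2P^i_{jj}+Cd^{-3}$ given $\mathcal G_i$. Thus the risk \eqref{risk} is at most
\begin{equation}\label{oo}
\sigma^2\,\bE\sum_{i\in O}\ \sum_{j\in O,\,j\sim i}P^i_{jj}+C\varepsilon rd.
\end{equation}

7. \emph{The other edges.} For adjacent $i\in O$ and $j\in H$, we predict $z_i\cdot z_j$ by $\sum_{l\ne j}P^i_{jl}X_{il}=z_j\cdot\tilde z_i-P^i_{jj}X_{ij}$. The error equals
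\[
z_j\cdot\beta_i+\Big(\sum_{l\ne j}P^i_{jl}\xi_{il}-P^i_{jj}\mu_{ij}\Big).
\]
Given $\mathcal G_i$, the term in parentheses has second moment at most
\[
\sigma^2P^i_{jj}(1-P^i_{jj})+a^2(P^i_{jj})^2+Cd^{-3}\le\nu'P^i_{jj}+Cd^{-3},
\]
because $P^i_{jj}\le\bar h$. Also $\sum_j(z_j\cdot\beta_i)^2\le|\beta_i|^2_{S_i}$, which is controlled by \eqref{bias}. On edges inside $H$, the value $z_i\cdot z_j$ is known.

Add these contributions to \eqref{oo} and use ${\rm tr}\,P^i\le r$. The total risk on the edges with both endpoints in $O\cup H$ is at most $(\nu'+C\varepsilon)rd$. By \eqref{basic}, the same holds with $\mu_e$ as the target.

It remains to account for the edges that meet $V\setminus(O\cup H)$. For a fixed edge $e$, the quantity $\mmse(\mu_e\mid X_{G\setminus e},(z_l)_{l\notin O})$ increases with the set $O$. Its mean is therefore at most its conditional mean given that both endpoints of $e$ lie in $O\cup H$. This event has probability at least $(1-\alpha)^2$, and on it our predictor uses only $X_{G\setminus e}$, $(z_l)_{l\notin O}$, $s$ and $U$. Hence the sum in the proposition is at most $(1-\alpha)^{-2}(\nu'+C\varepsilon)rd$, as required.\qed

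\section{Proof of Lemma \ref{outliers}}\label{pf_outliers}
In Case 1 take $H_0=\emptyset$, $J=V$ and both matrices equal to $\alpha\lambda I/4$. The claims follow from $|z_j|^2\le a\sqrt r$.

In Cases 2 and 3 put $q=p(G)\ge Kr/(2d)$ and $\kappa=\alpha hq/(16C_0)$. Note that $\alpha hK=\varepsilon^{-1}\alpha^{-2}$. We describe the construction for the columns; the rows are treated in the same way.

Start with all the columns. Let $A=\lambda I+\sum z_jz_j^T$, where the sum is over the remaining columns. As long as some remaining column has $|z_j|^2_{A^{-1}}>\kappa$, delete it. Each deletion multiplies $\det A$ by $1-|z_j|^2_{A^{-1}}<e^{-\kappa}$, and always $d^{-4}I\preceq A\preceq d^2I$. So there are at most $6r\log(d)/\kappa\le C\alpha d$ deletions. Put the deleted columns in $H_0$ and the others in $J$. Attach to the columns the matrix $B=\alpha qA/(16C_0)$, where $A$ has its final value. Then $|z_j|^2_{B^{-1}}\le h$ for the columns in $J$. The entries of $A$ are multiples of $d^{-10}$ and $r\le2d/K\le\alpha d$, so $B$ takes at most $d^{C\alpha rd}$ values.

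Call a row $i$ bad if $\Sigma_i\not\succeq qA/(4C_0)$. For such a row there is $x_i$ with $|x_i|_A=1$ and $|x_i|^2_{\Sigma_i}<q/(4C_0)$. In particular $\lambda|x_i|^2\le1/2$, so the sum of $(x_i\cdot z_j)^2$ over all columns $j\in J$ is at least $1/2$. Apply \eqref{pG} with $u_i=A^{1/2}x_i$ for the bad rows, $v_j=(\kappa A)^{-1/2}z_j$ for the columns in $J$, and zero vectors elsewhere. If $N$ is the number of bad rows, this gives
\[
\frac{qN}{2\kappa}\le\frac{qN}{4\kappa}+C_0d\log^3d.
\]
Hence $N\le\alpha hd\log^3d\le\alpha d$. We add the bad rows to $H_0$. The other rows satisfy $\Sigma_i\succeq4B/\alpha$.

In Case 3, let $A$ have its initial value and let $A_0$ be its analogue for the unrounded vectors. Then $|z_j^0|^2_{A_0^{-1}}\le\gamma(M_0)$. Since $|z_j-z_j^0|^2\le d^{-9}$, we have $A_0\preceq2A$ and
\[
|z_j|^2_{A^{-1}}\le4\gamma(M_0)+1/d\le10q/K\le\kappa.
\]
So nothing is deleted, and $J=V$.\qed

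\section{Proof of Lemma \ref{graph}}\label{pf_graph}
Let $t\in[1/(2d),1]$ be a power of $2$, and let $A=(u_i\cdot v_j)$ be as in \eqref{pG}. By the Johnson--Lindenstrauss lemma \cite{JL}, the $d$ vectors can be replaced by vectors of norm at most $2$ in dimension $Ct^{-2}\log d$, changing each inner product by at most $t/8$. Round these vectors to a fixed $(t/32)$-net of the ball of radius $2$. We get a matrix $A'$ with $\|A-A'\|_\infty\le t/4$, belonging to a fixed family of at most $\exp(Cdt^{-2}\log^2d)$ matrices.

The set $I=\{e:|A'_e|\ge3t/4\}$ contains $\{e:|A_e|\ge t\}$ and is contained in $\{e:|A_e|\ge t/2\}$. For a fixed set $I$ we have $\bE e^{-|I\cap\Omega|}\le e^{-p|I|/2}$. Markov's inequality and a union bound show that, with probability at least $1-d^{-2}$, for all $t$ and all $A$,
\[
p\,\big|\{e:|A_e|\ge t\}\big|\le2\,\big|\{e\in\Omega:|A_e|\ge t/2\}\big|+Cdt^{-2}\log^2d.
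\]
Multiply by $t^2$ and sum over the $O(\log d)$ values of $t$. The entries smaller than $1/d$ contribute at most $1$ to $\|A\|_2^2$, so \eqref{pG} follows with $q=p$.\qed

\end{document}
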